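\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NA}{\mathit{NMVL}_A}
\newcommand{\NR}{\mathit{NMVL}_R}
\newcommand{\bS}{\boldsymbol{\Sigma}}

\title{A Note on Completeness and Cut Elimination for\\
Non-deterministic Finite-valued Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of soundness and strong completeness of Kaminski's two
sequent calculi for propositional non-deterministic finite-valued logics.
The countermodel is built in one pass through the formulas: the value of a
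formula is the first permitted label whose addition would make an underivable
sequent derivable. The same construction shows that, in the calculus with
logical rules, a sequent derivable without hypotheses is derivable without cut
or resolution.
\end{abstract}

\section{Introduction}
\label{s:intro}

In a non-deterministic many-valued logic~\cite{AK05,AL05,AZ11}, a truth table
may leave a choice of values. We identify the truth values with the elements of
$V=\{1,\ldots,n\}$, $n\geq 2$, so that the table of an $\ell$-ary connective
$\ast$ assigns a non-empty set $\ast(k_1,\ldots,k_\ell)\subseteq V$ to each
$(k_1,\ldots,k_\ell)\in V^\ell$. Extending his work with Francez~\cite{KF21},
Kaminski~\cite{K22} associated with such tables two sequent calculi, $\NA$ and
$\NR$. He proved that both are sound and strongly complete and that $\NR$ admits
elimination of cut and resolution. Here we obtain these results from one short
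lemma, using no result from the literature.

The completeness proof in~\cite{K22} takes a maximal antecedent and then
verifies that it gives each formula a value, that this value is unique, and that
the values obey the tables. Cut elimination is a separate double induction on
derivations, part of which is deferred to~\cite{KF21}. Closer to our argument
are the semantic proofs for one-sided calculi of Avron and
Konikowska~\cite{AK05}, see also~\cite{AZ11}, and of Baaz, Lahav, and
Zamansky~\cite{BLZ13}. These have two stages: an underivable sequent is extended
to a saturated or maximal one, and then a valuation is chosen among the labels
missing from the extension. We take from these works the idea of enlarging the
succedent and using missing labels as values. Extension one element at a time is
Lindenbaum's device, and deducing cut elimination from cut-free completeness is
also classical, cf.~\cite{S60}.

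Our simplification is to let the extension itself define the valuation. For each
formula we try only the labels permitted by the values already chosen, and we
stop at the first one that cannot be added. This label is the value. The result
is a valuation by construction, so the three verifications of~\cite{K22}
disappear. The extension need not be maximal or saturated, and there is no
second stage and no translation to one-sided sequents.

Section~\ref{s:A} recalls $\NA$ and contains the lemma and the proof of the main
theorem, \cite[Theorem~2.5]{K22}. In Section~\ref{s:R} we read off the results
on $\NR$.

\section{Building a valuation in one pass}
\label{s:A}

Formulas are built from atomic formulas by connectives of finite arity; the
language may have any cardinality. A \emph{valuation} is a map $v$ from formulas
to $V$ that obeys the tables:
\[
v(\ast(\varphi_1,\ldots,\varphi_\ell))\in
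\ast(v(\varphi_1),\ldots,v(\varphi_\ell)).
\]
A \emph{labelled formula} is a pair $(\varphi,k)$ of a formula and a label
$k\in V$. A \emph{sequent} $\Gamma\rightarrow\Delta$ consists of two finite sets
of labelled formulas, the antecedent $\Gamma$ and the succedent $\Delta$. Commas
in sequents denote unions, which need not be disjoint.

The calculus $\NA$ has the \emph{identity axioms}
\begin{equation}
\label{eq:id}
(\varphi,k)\rightarrow(\varphi,k)
\end{equation}
and the \emph{table axioms}
\begin{equation}
\label{eq:tableaxiom}
(\varphi_1,k_1),\ldots,(\varphi_\ell,k_\ell)\rightarrow
\{\ast(\varphi_1,\ldots,\varphi_\ell)\}\times\ast(k_1,\ldots,k_\ell).
\end{equation}
Its rules, in which $k'\neq k''$, are the \emph{L-shift} and the \emph{R-shift}
\begin{equation}
\label{eq:shifts}
\frac{\Gamma,(\varphi,k)\rightarrow\Delta}
     {\Gamma\rightarrow\Delta,\{\varphi\}\times(V\setminus\{k\})}
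\qquad\qquad
\frac{\Gamma\rightarrow\Delta,(\varphi,k')}
     {\Gamma,(\varphi,k'')\rightarrow\Delta}
\end{equation}
the \emph{weakenings}
\begin{equation}
\label{eq:weakenings}
\frac{\Gamma\rightarrow\Delta}{\Gamma,(\varphi,k)\rightarrow\Delta}
\qquad\qquad
\frac{\Gamma\rightarrow\Delta}{\Gamma\rightarrow\Delta,(\varphi,k)}
\end{equation}
and \emph{cut} and \emph{resolution}
\begin{equation}
\label{eq:cutres}
\frac{\Gamma\rightarrow\Delta,(\varphi,k)\qquad
      \Gamma,(\varphi,k)\rightarrow\Delta}
     {\Gamma\rightarrow\Delta}
\qquad\quad
\frac{\Gamma\rightarrow\Delta',(\varphi,k')\qquad
      \Gamma\rightarrow\Delta'',(\varphi,k'')}
     {\Gamma\rightarrow\Delta',\Delta''}
\end{equation}

We abbreviate a series of cuts by the rule
\begin{equation}
\label{eq:cuts}
\frac{\Gamma\rightarrow\Delta,\theta\ \text{ for all }\theta\in\Theta
      \qquad\quad\Theta\rightarrow\Lambda}
     {\Gamma\rightarrow\Delta,\Lambda}
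\end{equation}
That is, we weaken the last premise to $\Gamma,\Theta\rightarrow\Delta,\Lambda$
and cut the members of $\Theta$, one by one, against weakenings of the other
premises. When $\Theta\rightarrow\Lambda$ is the axiom~(\ref{eq:tableaxiom}),
this derives in $\NA$ the \emph{table rule}
\begin{equation}
\label{eq:tablerule}
\frac{\Gamma\rightarrow\Delta,(\varphi_j,k_j)\ \text{ for }j=1,\ldots,\ell}
     {\Gamma\rightarrow\Delta,
      \{\ast(\varphi_1,\ldots,\varphi_\ell)\}\times\ast(k_1,\ldots,k_\ell)}
\end{equation}

\begin{definition}
A labelled formula $(\varphi,k)$ is \emph{true} under a valuation $v$ if
$v(\varphi)=k$. The valuation \emph{refutes} $\Gamma\rightarrow\Delta$ if all
members of $\Gamma$ and no members of $\Delta$ are true; otherwise it
\emph{satisfies} the sequent. For a set of sequents $\bS$, we write
$\bS\models\Gamma\rightarrow\Delta$ if no valuation satisfies all members of
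$\bS$ and refutes $\Gamma\rightarrow\Delta$.
\end{definition}

\begin{theorem}[Soundness and strong completeness of $\NA$]
\label{t:main}
For every set of sequents $\bS$, finite or infinite, and every sequent
$\Gamma\rightarrow\Delta$,
\[
\bS\vdash_{\NA}\Gamma\rightarrow\Delta
\quad\text{if and only if}\quad
\bS\models\Gamma\rightarrow\Delta.
\]
\end{theorem}

For the lemma below, let $\vdash$ denote derivability in any calculus that has
the identity axioms, the shifts, the weakenings, and the table rules, the last
either primitive or derived. Further axioms and rules are allowed. For an
infinite set $\Omega$ of labelled formulas, $\vdash\Gamma\rightarrow\Omega$
means, as usual, that $\vdash\Gamma\rightarrow\Omega'$ for some finite
$\Omega'\subseteq\Omega$. Each of the above rules that the calculus has may then
be used with $\Omega$ in place of $\Delta$, because its finitely many premises
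can be weakened to use the same finite part of $\Omega$.

\begin{lemma}
\label{l:main}
If $\nvdash\Gamma\rightarrow\Delta$, then there are a valuation $v$ refuting
$\Gamma\rightarrow\Delta$ and a set $\Omega\supseteq\Delta$ such that, for every
formula $\varphi$,
\begin{equation}
\label{eq:inv}
\nvdash\Gamma\rightarrow\Omega
\qquad\text{but}\qquad
\vdash\Gamma\rightarrow\Omega,(\varphi,v(\varphi)).
\end{equation}
\end{lemma}

\begin{proof}
Well-order the formulas so that each comes after its proper
subformulas.\footnote{For example, order them by length and well-order those of
each length arbitrarily.} Starting with $\Omega=\Delta$, we go through the
formulas, enlarging $\Omega$ and defining $v$ so that
$\Gamma\rightarrow\Omega$ stays underivable and the second half
of~(\ref{eq:inv}) holds for the formulas already treated. At limit stages, and
at the end, we take unions. These preserve underivability, since a finite subset
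of the union of a chain lies in a member of the chain. The second half
of~(\ref{eq:inv}), once true, remains true as $\Omega$ grows.

Let $\varphi$ be the next formula. Put $K=V$ if $\varphi$ is atomic, and
$K=\ast(v(\varphi_1),\ldots,v(\varphi_\ell))$ if $\varphi$ is
$\ast(\varphi_1,\ldots,\varphi_\ell)$. Then
\begin{equation}
\label{eq:K}
\vdash\Gamma\rightarrow\Omega,\{\varphi\}\times K.
\end{equation}
In the first case this follows from an identity axiom by an L-shift and
weakenings. In the second it follows by the table rule from~(\ref{eq:inv}) for
$\varphi_1,\ldots,\varphi_\ell$. Now add the pairs $(\varphi,k)$, $k\in K$, to
$\Omega$ in increasing order of $k$, \emph{stopping just before the first pair
that would make $\Gamma\rightarrow\Omega$ derivable}. By~(\ref{eq:K}) there is
such a pair. Let $v(\varphi)$ be its label. Then~(\ref{eq:inv}) holds
for~$\varphi$.

Since $v(\varphi)\in K$ at each step, $v$ is a valuation. No member of $\Delta$
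is true, because $(\varphi,v(\varphi))\notin\Omega$ by~(\ref{eq:inv}). Every
$(\varphi,k)\in\Gamma$ is true, because, if $k\neq v(\varphi)$, an R-shift turns
$\vdash\Gamma\rightarrow\Omega,(\varphi,v(\varphi))$ into
$\vdash\Gamma\rightarrow\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For soundness, fix a valuation. It satisfies the identity axioms and, since it
obeys the tables, the table axioms. Weakenings and cut preserve satisfaction as
in classical logic. So does the L-shift, because each formula has at least one
true label, and so do the R-shift and resolution, because it has at most one.

For completeness, let $\vdash$ be derivability in $\NA$ with the members of
$\bS$ as additional axioms. Suppose that $\nvdash\Gamma\rightarrow\Delta$ and
take $v$ and $\Omega$ from Lemma~\ref{l:main}. As $v$ refutes
$\Gamma\rightarrow\Delta$, it suffices to show that $v$ satisfies all members of
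$\bS$. Suppose that it refutes one of them, $\Gamma'\rightarrow\Delta'$. Then
R-shifts move each $(\varphi,k)\in\Delta'$ to the antecedent as
$(\varphi,v(\varphi))$. This derives a sequent $\Theta\rightarrow\emptyset$ in
which all members of $\Theta$ have the form $(\varphi,v(\varphi))$. From this
sequent and the second half of~(\ref{eq:inv}), the cuts~(\ref{eq:cuts}) give
$\vdash\Gamma\rightarrow\Omega$, contrary to the first half.
\end{proof}

\begin{remark}
The axiom of choice is used only to well-order the formulas. In a countable
language they can be listed in an ordinary sequence, subformulas first. The
construction is then a recursion on the natural numbers, with $\Omega$ finite at
every step.
\end{remark}

\section{Dispensing with cut and resolution}
\label{s:R}

The calculus $\NR$ consists of the identity axioms~(\ref{eq:id}), the
rules~(\ref{eq:shifts})--(\ref{eq:cutres}), and the table
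rules~(\ref{eq:tablerule}), now taken as primitive. For this calculus,
Lemma~\ref{l:main} uses no cuts at all. We therefore get completeness in the
form known as strong cut elimination, cf.~\cite{A93}.

\begin{proposition}
\label{p:restricted}
If $\bS\models\Gamma\rightarrow\Delta$, then $\Gamma\rightarrow\Delta$ has an
$\NR$-derivation from $\bS$ that uses no resolution and cuts on $(\varphi,k)$
only when $\varphi$, with some label, belongs to the antecedent or the succedent
of a member of $\bS$.
\end{proposition}

\begin{proof}
Let $\vdash$ be derivability from $\bS$ in $\NR$ under these restrictions. The
completeness proof above applies word for word. It uses no resolution, and its
only cuts are on members of $\Theta$, whose formulas come from the sequent
$\Gamma'\rightarrow\Delta'$ of $\bS$.
\end{proof}

\begin{corollary}[{\cite[Proposition~3.1 and Corollary~3.2]{K22}}]
\label{c:R}
For every set of sequents $\bS$, we have
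$\bS\vdash_{\NR}\Gamma\rightarrow\Delta$ if and only if
$\bS\models\Gamma\rightarrow\Delta$. Hence $\NR$ and $\NA$ are deductively
equivalent.
\end{corollary}

\begin{proof}
The table rules are derivable in $\NA$, so $\NR$ is sound. It is complete by
Proposition~\ref{p:restricted}. The equivalence follows by Theorem~\ref{t:main}.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.3]{K22}}]
A sequent derivable in $\NR$ without hypotheses has an $\NR$-derivation
containing neither cut nor resolution.
\end{theorem}

\begin{proof}
By Corollary~\ref{c:R}, every valuation satisfies the sequent. Apply
Proposition~\ref{p:restricted} with $\bS=\emptyset$.\footnote{Being semantic,
this proof shows that the required derivation exists without rewriting the given
one.}
\end{proof}

\end{document}
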